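\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sim}{\mathrm{Sim}}

\title{Replacing Sequences of Synchronous Social Network Operators:\\ A Dichotomy for Monotonic Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of Baccini and Christoff, a social network changes monotonically by threshold diffusion of features, by link formation between similar agents, or by both synchronously. They characterised the models on which one synchronous update can be replaced by updates of the first two kinds, using a linear number of candidate sequences, and left the case of several synchronous updates open. In this paper, we treat every fixed number $m$ of synchronous updates, number $k$ of features, similarity threshold $\omega$ and influenceability threshold $\tau$. First, if $m=1$, $k=1$, $\omega=0$ or $\tau=1$, then $O(n^3)$ explicit sequences characterise replaceability on models with $n$ agents. Second, in all other cases no polynomial number of sequences does so, and replaceability is NP-complete. Third, we prove the same dichotomy for the stable outcome of the synchronous dynamics, where the hard cases are exactly those with $\omega k>1$ and $\tau<1$.
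\end{abstract}

\section{Introduction}

The members of a social network and the links between them shape one another. Agents take over opinions and behaviors from those who influence them, and they come to be influenced by those who resemble them. When both processes are at work, timing matters. A new link can dilute the pressure that would have made an agent adopt an opinion, and a new opinion can destroy the similarity that would have created a link.

Both processes are commonly modelled with thresholds. An agent adopts a feature once a fraction $\tau$ of its influencers have it \cite{granovetter}, and two agents connect once they agree on a fraction $\omega$ of the features. There are logics for the first process \cite{baltag}, for the second \cite{friends}, and for their interplay \cite{interplay}.

Baccini and Christoff \cite{bc} study a monotonic logic with a diffusion operator $\triangle$, a network operator $\square$, and a synchronous operator $\bigcirc$ that performs both updates at once. They prove that if some sequence of $\triangle$ and $\square$ has the same effect as $\bigcirc$ on a model with $n$ agents, then so does one of $\triangle$, $\triangle\square$ and $\square\triangle^j$ with $0\le j<n$. This gives their main result: a disjunction, with one disjunct per sequence, that defines the models on which $\bigcirc$ is replaceable \cite[Theorems~3 and~4]{bc}. For $\bigcirc^m$ with $m\geq2$, they give a sufficient condition and ask for a characterisation. Baccini, Christoff and Verbrugge \cite{bcv} later treated monotonic and non-monotonic updates together, with irreplaceability results and classes of models on which some operators can be replaced. To our knowledge, neither the number of sequences needed for general $m$ nor the complexity of replaceability has been determined.

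Hardness results are known for other network dynamics. Choosing the order in which individual nodes update, so as to reach a desired outcome, can be NP-hard \cite{society}. Boolean circuits have been simulated by majority diffusion \cite{pspace} and by a local combination of majority and homophily \cite{concha}. We borrow the general idea of simulating gates by agents. Here, however, all agents update together and share the same thresholds, and the only choice at each step is between two global operators.

In this paper, we determine exactly how far the characterisation in \cite{bc} extends. For each fixed choice of $m$, of the number of features and of the two thresholds, we either list polynomially many sequences that suffice, or prove unconditionally that no such list exists. In the first case replaceability is decidable in polynomial time, and in the second it is NP-complete. The second case already occurs for two synchronous updates and two features, whenever $\omega>0$ and $\tau<1$.

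Section~\ref{sec:logic} recalls the framework. In Section~\ref{sec:repl}, we give the short lists (Proposition~\ref{prop:tame}), encode satisfiability in all remaining cases (Lemmas~\ref{lem:high} and~\ref{lem:low}), and combine the two into the dichotomy (Theorem~\ref{thm:main}).

\section{Logic of diffusion, network and synchronous updates}\label{sec:logic}

The framework is that of \cite{bc}. Throughout, $\A$ is a set of $n\geq1$ agents and $\F$ is a set of $k\ge1$ features.

\begin{definition}[Syntax $\mathcal L$]
The set $\Phi_{at}$ of atoms consists of $N_{ab}$ and $f_a$, for $a,b\in\A$ and $f\in\F$. Formulas are built from atoms with $\neg$, $\wedge$ and the unary operators $\triangle$, $\square$, $\bigcirc$.
\end{definition}

\begin{definition}[Model $M$]
A model is a tuple $M=\langle\N,\V,\omega,\tau\rangle$ with a network $\N\subseteq\A\times\A$, a valuation $\V:\A\to\mathcal P(\F)$, and rational thresholds $0\le\omega\le1$ and $0<\tau\le1$.
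\end{definition}

We usually omit the thresholds from the tuple. The influencers of $a$ form the set $N(a)=\{b:(b,a)\in\N\}$, and $a$ \emph{misses} $b$ if $b\notin N(a)$. Two agents \emph{agree} on a feature if both have it or both lack it. They are \emph{similar} if they agree on at least $\omega k$ features, and \emph{complementary} if they agree on none. We write $\Sim(\V)$ for the set of similar pairs, which includes all pairs $(a,a)$. For $Y\subseteq\A$ and $h\in\F$, let
\[
\mu_h(Y)=|\{b\in Y:h\in\V(b)\}|-\tau|Y|.
\]
This is additive over disjoint sets. We call $\mu_h(N(a))$ the \emph{margin} of $a$ for $h$.

\begin{definition}[Updates and satisfaction]
Let $h\in\V'(a)$ iff either $h\in\V(a)$, or $N(a)\neq\emptyset$ and $\mu_h(N(a))\geq0$. Let $\N'=\N\cup\Sim(\V)$. Then
\[
M_\triangle=\langle\N,\V'\rangle,\qquad M_\square=\langle\N',\V\rangle,\qquad M_\bigcirc=\langle\N',\V'\rangle .
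\]
We put $M\models N_{ab}$ iff $(a,b)\in\N$, and $M\models f_a$ iff $f\in\V(a)$. For an operator $d$, we put $M\models d\varphi$ iff $M_d\models\varphi$. The Boolean clauses are standard.
\end{definition}

For a sequence $s$ of operators, $M_s$ results from applying them from left to right. A model is \emph{stable} if neither $\triangle$ nor $\square$ changes it or, equivalently, if $\bigcirc$ does not. True atoms stay true, and there are $n^2+nk$ atoms. So, writing $\bigcirc^\infty$ for $\bigcirc^{n^2+nk}$, the model $M_{\bigcirc^\infty}$ is the stable outcome of the synchronous dynamics.

\begin{definition}[Replaceability]
An asynchronous sequence is a non-empty finite sequence of $\triangle$ and $\square$. Such a sequence $s$ replaces $\bigcirc^m$ on $M$ if $M_s=M_{\bigcirc^m}$. If one does, $\bigcirc^m$ is replaceable on $M$.
\end{definition}

Let $\Sigma_n^{\mathrm{all}}$ be the set of asynchronous sequences with at most $nk$ occurrences of $\triangle$ and no two consecutive $\square$. It has at most $2^{nk+2}$ members.

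\begin{observation}\label{obs:basic}
For every model $M$:
\begin{itemize}
\item $M_{\square\square}=M_\square$, and $M_{\triangle^j}=M_{\triangle^{n-1}}$ for all $j\ge n$.
\item For each asynchronous $s$ there is an $s'\in\Sigma_n^{\mathrm{all}}$ with $M_s=M_{s'}$.
\end{itemize}
\end{observation}

The first point is \cite[Observation~3]{bc}. For the second, delete from $s$ the operators that change nothing, keeping one if none changes anything.

\section{Replaceability of sequences of synchronous operators}\label{sec:repl}

We first make precise what it means to extend the characterisation in \cite{bc}.

\begin{definition}[Settings and complete lists]
A setting is a tuple $(m,k,\omega,\tau)$ with $m\in\{1,2,\dots\}\cup\{\infty\}$. Its models are those with $k$ features and thresholds $\omega,\tau$. A set $\Sigma$ of asynchronous sequences is a complete list for $n$ if, whenever $\bigcirc^m$ is replaceable on a model of the setting with $n$ agents, some member of $\Sigma$ replaces it on that model.
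\end{definition}

\begin{definition}[Abbreviation $\psi_s^m$]
$\psi^m_s:=\bigwedge_{\varphi\in\Phi_{at}}(s\varphi\leftrightarrow\bigcirc^m\varphi)$.
\end{definition}

A model of a setting is determined by its true atoms, so $M\models\psi_s^m$ iff $s$ replaces $\bigcirc^m$ on $M$. Hence a finite $\Sigma$ is complete iff $\bigvee_{s\in\Sigma}\psi_s^m$ defines the models on which $\bigcirc^m$ is replaceable. By Observation~\ref{obs:basic}, the exponentially long list $\Sigma_n^{\mathrm{all}}$ is always complete. The content of the theorem in \cite{bc} is that a short list is complete when $m=1$. The question is for which settings this remains true.

\begin{definition}[Tame and wild settings]\label{def:tame}
A setting is tame if it satisfies one of the conditions below, and $\Sigma_n$ is then given by the first row that applies.
\[
\begin{array}{cl|l}
&\text{Condition}&\text{Members of }\Sigma_n\\ \hline
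1.&m=1&\triangle,\ \ \triangle\square,\ \ \square\triangle^j\quad(0\le j<n)\\
2.&\omega=0&\triangle\square\triangle\\
3.&\tau=1&\triangle\square\\
4.&k=1&\triangle^{i+1},\ \ \triangle^i\square\triangle^j,\ \ \triangle^i\square\triangle^j\square\triangle^l\quad(0\le i,j,l<n)\\
5.&m=\infty\text{ and }\omega k\le1&\triangle^i(\square\triangle)^{nk+1}\quad(0\le i<n)
\end{array}
\]
Every other setting is wild, and for it we put $\Sigma_n=\Sigma_n^{\mathrm{all}}$.
\end{definition}

\begin{proposition}\label{prop:tame}
In every tame setting, $\Sigma_n$ is a complete list for $n$.
\end{proposition}

The proof is in the Appendix. Row~1 is due to \cite{bc}, and rows~2--4 are elementary. Our main task is to show that no row is missing. We do so by making a replacing sequence spell out a satisfying assignment.

Let $\Phi$ be a formula in conjunctive normal form with $v\geq1$ variables and $c\ge1$ non-empty clauses. Put $\ell=2v$, and number the literals $1,\dots,\ell$ so that $2i-1$ and $2i$ negate each other. A clause is a set $E$ of literals. A \emph{solution} is a set $J$ of literals that meets every clause and contains no pair $\{2i-1,2i\}$. Deciding whether a solution exists is NP-complete \cite{cook}.

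\begin{definition}[Encoding]
An encoding for a setting is a polynomial-time map $\Phi\mapsto M(\Phi)$ into the models of the setting such that:
\begin{itemize}
\item[(E1)] the number of agents depends only on $v$ and $c$, is at least $v$, and is $O(v^6)$ when $c=v$;
\item[(E2)] there is a map $s\mapsto J(s)$, depending only on $v$ and $c$, such that $J(s)$ is a solution of $\Phi$ whenever $s$ replaces $\bigcirc^m$ on $M(\Phi)$;
\item[(E3)] if $\Phi$ has a solution, then $\bigcirc^m$ is replaceable on $M(\Phi)$.
\end{itemize}
\end{definition}

We give two encodings, with a common background. Write $\tau=p/q$ with integers $0<p<q$, and let $\beta=1-\tau=(q-p)/q$. Dividing a multiple of $q-p$ by $\beta$ gives an integer. Two features $f$ and $g$ will spread. The \emph{type} of an agent is $\emptyset$, $f$, $g$ or $fg$, according to which of them it has. The formula is represented by a set $X$ of \emph{active} agents. The other agents, called \emph{anchors}, will never change their features.

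\begin{lemma}\label{lem:pad}
Let $X$ consist of $x\geq 1$ agents with given types, and put $K=(q-p)x$ and $B=5q^2x$. One can add anchors, at least $B$ of each type, so that $n=6q^4x$, $\mu_f(\A)=0$ and $\mu_g(\A)=K$.
\end{lemma}

\begin{proof}
Let $\lambda=6q^2x$. Add anchors until the numbers of agents of types $fg$, $f$, $g$, $\emptyset$ are, respectively,
\[
p^2\lambda,\qquad p(q-p)\lambda,\qquad p(q-p)\lambda+K,\qquad (q-p)^2\lambda-K .
\]
Each number is at least $\lambda-K\geq B+x$, and they sum to $q^2\lambda$. Exactly $pq\lambda=\tau n$ agents have $f$, and $\tau n+K$ have $g$.
\end{proof}

Put $K_f=0$ and $K_g=K$. At any stage, let $\alpha_h$ be the number of agents that have adopted $h\in\{f,g\}$ since the start. Then
\begin{equation}\label{eq:margin}
\mu_h(N(a))=K_h+\alpha_h-\mu_h(\A\setminus N(a)).
\end{equation}
Thus we can give each active agent its own adoption rule by choosing whom it misses.

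Both encodings specify a network $\N^+$ in this way, and then delete some links between similar agents to obtain the initial network $\N$. The first synchronous update computes its adoptions in $\N$, which lets it skip most of the process. A replacing sequence will have to start with $\square$, and must then reproduce these adoptions from $\N^+$. Along an asynchronous sequence, \emph{time $t$} is the period during which exactly $t$ operators $\triangle$ have been applied.

In the first encoding, applying $\square$ at time $t$ selects the literal $t$.

\begin{lemma}\label{lem:high}
If $\omega k>1$ and $\tau<1$, there is a single map that is an encoding for $(m,k,\omega,\tau)$ for all $2\le m\le\infty$.
\end{lemma}

\begin{proof}
[Features.] Let $e=\lceil\omega k\rceil$, so $2\le e\le k$. Besides $f$ and $g$, there are $e-2$ features that nobody has, which therefore never spread, and $k-e$ features called \emph{tags}. Each agent is declared \emph{tagged}, and has all tags, or \emph{untagged}, and has none. As long as no tag is adopted, the following hold, also when $k=e$:
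\begin{itemize}
\item[(S1)] two agents of the same type are similar;
\item[(S2)] a tagged and an untagged agent of different types are not similar.
\end{itemize}

[Agents.] Let $\nu=(q-p)(v+c)$ and $H=2pq\nu$, so that $\nu<\beta H$. The active agents form the blocks below, where $1\le t\le\ell$, $1\le i\le v$, $E$ ranges over the clauses, and $F_t=\sum_{1\le r<t}(|P_r|+|D_r|)$. Each agent $a$ inherits the parameters $\theta^f,\theta^g,I$ of its block.
\[
\begin{array}{l|c|c|c|c|c}
\text{Block}&\text{Size}&\text{Initially}&\theta^f&\theta^g&I\\ \hline
P_0&H&\text{tagged, }f&0&0&\\
P_t&H&\text{tagged, }\emptyset&F_t&tH&\\
D_{2i-1}&H/\tau&\text{tagged, }\emptyset&F_{2i-1}&(\ell+1)H+\nu&\\
D_{2i}&(\ell+1)H/\tau&\text{tagged, }\emptyset&F_{2i}&(\ell+1)H+\nu&\\
Y_E&q-p&\text{untagged, }f&&(\ell+1-|E|)H+\beta H&\bigcup_{t\in E}P_t\\
Z_i&q-p&\text{untagged, }f&&(2i-1)H&D_{2i-1}\cup D_{2i}
\end{array}
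\]
There are $\nu$ untagged active agents. All $\theta^f$ and $\theta^g$ are integers in $[0,x]$, where $x=|X|$, and all $\theta^g$ and $\tau|I|$ are multiples of $q-p$. Add anchors by Lemma~\ref{lem:pad}. Tag a set $G$ of $3qx$ anchors of type $fg$, and leave the other anchors untagged. Since $x=O(v^2(v+c))$ depends only on $v$ and $c$, (E1) holds.

[Network.] The network $\N^+$ contains all links, with these exceptions:
\begin{itemize}
\item an anchor whose type is not $fg$ misses $G$;
\item a tagged active agent misses $(K+\theta^g)/\beta$ untagged anchors, of which $K+\theta^g-\theta^f$ have type $g$ and the rest have type $fg$;
\item an untagged active agent misses $I$ and $(K+\theta^g+\tau|I|)/\beta$ members of $G$.
\end{itemize}
These numbers are integers. There are enough anchors, since
\[
0\le K+\theta^g-\theta^f\le (K+\theta^g)/\beta\le2qx\le B-|G|
\quad\text{and}\quad (K+\theta^g+\tau|I|)/\beta\le|G|.
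\]
Obtain $\N$ from $\N^+$ by deleting every link from an anchor to an active agent of the same initial type. This defines $M=M(\Phi)$ in polynomial time. By (S1) and (S2), the network of $M_\square$ is $\N^+$.

[Anchors and tags.] By induction along any sequence of the three operators, no tag is adopted and no anchor changes. Indeed, every agent is influenced by all anchors of type $\emptyset$ or by all anchors of type $f$, while at most $x+3qx<\tau B$ agents have a tag. Moreover, by (S2), an anchor whose type is not $fg$ keeps missing exactly $G$. By \eqref{eq:margin}, its margins for $f$ and $g$ are at most $K+x-\beta|G|<0$.

[Margins.] Consider a sequence starting with $\square$, and an active agent $a$ that has so far had only types $\emptyset$ or $f$. By (S2), $a$ still misses the anchors that it misses in $\N^+$. If $a$ is tagged, \eqref{eq:margin} shows that its margins for $f$ and $g$ are
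\begin{equation}\label{eq:tagged}
\alpha_f-\theta^f\qquad\text{and}\qquad\alpha_g-\theta^g .
\end{equation}
If $a$ is untagged, let $I'=I\cap N(a)$, and let $\sigma$ be the number of active agents outside $I$ that have $g$. Then $\mu_g(I)=\alpha_g-\sigma-\tau|I|$, so the margin of $a$ for $g$ is
\begin{equation}\label{eq:untagged}
K+\alpha_g-(K+\theta^g+\tau|I|)-\mu_g(I)+\mu_g(I')=\sigma+\mu_g(I')-\theta^g .
\end{equation}

[Synchronous updates.] In $M_\square$, the margin of an active agent for a feature $h\in\{f,g\}$ that it lacks is $-\theta^h\geq-x$. In $M$, it also misses at least $B$ anchors lacking $h$, so its margin is larger by at least $\tau B>x$. Hence $M_\triangle$ and $M_\bigcirc$ have the valuation $\V^*$ in which all active agents have type $fg$. No further adoption is possible, so
\[
M_{\bigcirc^m}=M^*:=\langle\N^+\cup\Sim(\V^*),\V^*\rangle\qquad\text{for all }2\le m\le\infty .
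\]
The links from anchors of type $\emptyset$ to $P_1$ lie in $\N^+\setminus\N$. After an initial $\triangle$, (S2) prevents them from ever being formed. So every asynchronous sequence reaching $M^*$ starts with $\square$.

[Tagged active agents.] Let $s$ be asynchronous and start with $\square$. We claim that, at time $t$:
\begin{itemize}
\item for $r\geq1$, the blocks $P_r$ and $D_r$ have $f$ iff $r\le t$;
\item for $r\geq0$, the block $P_r$ has $g$ iff $r<t$.
\end{itemize}
We also claim that the blocks $D_r$ adopt $g$ exactly at the first $\triangle$ applied after all other active agents have $g$. In particular, no active agent ever has type $g$.

This follows from \eqref{eq:tagged} by induction on $t$. At time $t<\ell$ we have $\alpha_f=F_{t+1}$, so exactly $P_{t+1}$ and $D_{t+1}$ adopt $f$ next. At time $t\le\ell$ we have $tH\le\alpha_g\le tH+\nu<(t+1)H$, so $P_t$ is the only tagged block to adopt $g$ next. After that, and until the blocks $D_r$ adopt $g$, we have $\alpha_g\geq(\ell+1)H+\nu$ iff all untagged active agents have $g$.

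[Untagged active agents.] Let $J(s)$ be the set of times $t\in\{1,\dots,\ell\}$ at which $s$ applies $\square$. Consider an untagged active agent that still lacks $g$. By the claim, no block $D_r$ has $g$. By (S1) and (S2), a member of $I$ enters $I'$ exactly when $\square$ is applied while that member has type $f$.

[Case 1: the agent is in $Y_E$.] The block $P_t$ has type $f$ only at time $t$. If $J(s)\cap E=\emptyset$, then $I'$ stays empty and $\sigma\le(\ell+1-|E|)H+\nu<\theta^g$, so the agent never adopts $g$. Otherwise, at time $\ell+1$ we have $\sigma\geq(\ell+1-|E|)H$ and $\mu_g(I')\geq\beta H$. So it adopts $g$ at the next $\triangle$, unless it has done so earlier.

[Case 2: the agent is in $Z_i$.] At time $t$ we have $t'H\le\sigma\le t'H+\nu$, where $t'=\min(t,\ell+1)$. We evaluate \eqref{eq:untagged} just before each $\triangle$. At times $t<2i-1$, it is negative and $I'=\emptyset$. At time $2i-1$, it is non-negative if $2i-1\notin J(s)$. Otherwise $\mu_g(I')=-H$ and it is negative. In the latter case, it is non-negative at time $2i$ if $2i\notin J(s)$. If both $2i-1$ and $2i$ lie in $J(s)$, then $\mu_g(I')=-(\ell+2)H$ from time $2i$ on, and the agent never adopts $g$.

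[(E2).] If $M_s=M^*$, all blocks $Y_E$ and $Z_i$ adopt $g$. By the two cases, $J(s)$ is a solution.

[(E3).] Given a solution $J$, let $s$ contain $\ell+3$ operators $\triangle$ and apply $\square$ exactly at the times in $\{0\}\cup J\cup\{\ell+3\}$. All $Y_E$ and $Z_i$ have $g$ at time $\ell+2$, so the final valuation is $\V^*$. The final network contains $\N^+\cup\Sim(\V^*)$. Conversely, by (S2), no link that is absent from $\N^+$ and leads to an anchor, or comes from an anchor of type $g$, is ever formed. Every other link absent from $\N^+$ joins two agents of final type $fg$, and so lies in $\Sim(\V^*)$. Hence $M_s=M^*$.
\end{proof}

When $\omega k\le1$, links formed after the first $\square$ can only help diffusion, so the dilution used for $Z_i$ is unavailable. The second encoding uses the fact that $M_{\bigcirc^m}$ need not be stable: a sequence can fail by causing too many adoptions. A partial assignment is copied back and forth between two groups of agents, and the position of one $\square$ in each round appends one more bit.

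\begin{lemma}\label{lem:low}
If $k\geq2$, $0<\omega k\le1$, $\tau<1$ and $2\le m<\infty$, there is an encoding for $(m,k,\omega,\tau)$.
\end{lemma}

\begin{proof}
[Features.] Let $f$ be one feature, and let $g$ stand for the other $k-1$. Each agent initially has all or none of these, so they spread together. Two agents are similar iff they are not complementary. The complementary pairs of types are $\{\emptyset,fg\}$ and $\{f,g\}$.

[Agents.] Let $t_i=m+3i$ for $0\le i\le\ell$, and let
\[
L=(q-p)(\ell^2+v+c),\qquad H=q(\ell+1)L,\qquad W=\ell^2H.
\]
The active agents form the following blocks, with parameters $\theta$ and $I$.
\[
\begin{array}{ll|c|c|c|c}
\text{Block}&&\text{Size}&\text{Type}&\theta&I\\ \hline
C_t&1\le t\le t_\ell&W&g&(t-1)W&\emptyset\\
Q_{i,j}&1\le j\le i\le\ell&H&g&(t_i-1)W+\binom i2H+\beta&\{a_{i,j}\}\\ \hline
P_i&1\le i\le\ell&L&f&\beta W&C_{t_{i-1}}\\
a_{i,j}&1\le j<i\le\ell&1&f&\beta H&Q_{i-1,j}\\
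a_{i,i}&1\le i\le\ell&1&f&iL&\emptyset\\
y_E&E\text{ a clause}&1&f&\beta H&\bigcup_{j\in E}Q_{\ell,j}\\
z_i&1\le i\le v&1&f&2\beta H&Q_{\ell,2i-1}\cup Q_{\ell,2i}
\end{array}
\]
We call the $C_t$ \emph{clock blocks}, and $Q_{i,1},\dots,Q_{i,i}$ \emph{layer $i$}. In every row, $\theta\le x$ and $\theta/\beta$ is an integer. Add anchors by Lemma~\ref{lem:pad}. Since $x=O(v^4(v^2+c))$ depends only on $v$ and $c$, (E1) holds.

An active agent \emph{fires} when it acquires type $fg$. Let $U^*=X\setminus\{z_1,\dots,z_v\}$. The set $U_1$ of agents meant to fire in the first synchronous update is $U^*$ if $m=2$. If $m=3$, it is $U^*$ without layer $\ell$. If $m\geq4$, it is $U^*$ without layer $\ell$ and without the last $m-2$ clock blocks.

[Network.] The network $\N^+$ contains all links, with these exceptions:
\begin{itemize}
\item an anchor misses all anchors of the complementary type;
\item an active agent lacking $h\in\{f,g\}$ misses $I$ and $(K_h+\theta)/\beta-|I|$ anchors of the complementary type.
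\end{itemize}
This number is an integer and is at most $2qx\le B$. It is non-negative, because $K_g/\beta=qx\geq|I|$, and $\theta/\beta\geq|I|$ in the rows with $h=f$.

Obtain $\N$ from $\N^+$ as follows. For $a\in U_1$, delete the links to $a$ from all agents of type $\emptyset$ or of the type of $a$. For $a\in X\setminus U_1$, delete the links to $a$ from the anchors of type $fg$. This defines $M=M(\Phi)$ in polynomial time. The deleted links join similar agents, while links absent from $\N^+$ join complementary agents. So the network of $M_\square$ is $\N^+$.

By induction, anchors never change: each keeps missing exactly the complementary anchors, so its margin for a feature it lacks is at most $K+x-\beta B<0$.

[Firing rules.] For unions of blocks $R\subseteq U\subseteq X$, let $[U,R]$ be the model in which exactly the agents in $U$ have fired, and whose network is $\N^+$ together with all links having an endpoint in $R$. Thus $M_\square=[\emptyset,\emptyset]$. The endpoints of a link absent from $\N^+$ are similar in $[U,R]$ iff one of them is in $U$. Hence
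\[
[U,R]_\square=[U,U],\qquad[U,R]_\triangle=[U',R],\qquad[U,R]_\bigcirc=[U',U].
\]
By \eqref{eq:margin}, an active agent $a\notin U$ lacking $h$ belongs to $U'$ iff
\[
\alpha_h+\beta\,|I\cap R|\geq\theta .
\]
The layers together have fewer than $W$ agents, there are fewer than $L$ blocks of size one, and fewer than $(\ell+1)L\le\beta H$ active agents have initial type $f$. For blocks that have not yet fired, the inequality therefore gives these rules.
\begin{itemize}
\item[(R1)] $C_t$ fires iff $U$ contains at least $t-1$ clock blocks.
\item[(R2)] $P_i$ fires iff $C_{t_{i-1}}\subseteq R$. For $j<i$, $a_{i,j}$ fires iff $Q_{i-1,j}\subseteq R$. The agent $a_{i,i}$ fires iff $U$ contains at least $i$ of the blocks $P_r$.
\item[(R3)] $Q_{i,j}$ does not fire if $U$ contains at most $t_i-2$ clock blocks, and fires if $U$ contains at least $t_i$. If $U$ contains exactly $t_i-1$ clock blocks, all layers below $i$, and no block of any other layer, then $Q_{i,j}$ fires iff $a_{i,j}\in R$.
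\item[(R4)] $y_E$ fires iff $Q_{\ell,j}\subseteq R$ for some $j\in E$. The agent $z_i$ fires iff $Q_{\ell,2i-1}\cup Q_{\ell,2i}\subseteq R$.
\end{itemize}

[Synchronous updates.] In $M$, an agent of $U_1$ has influencers, and all of them have the feature it lacks. Any other active agent has margin $-\theta\le0$ in $M_\square$, and a strictly smaller margin in $M$. So an initial $\triangle$ or $\bigcirc$ fires exactly $U_1$. Putting $U_0=\emptyset$, we can write $M_{\bigcirc^j}=[U_j,U_{j-1}]$ for $j\geq1$.

We claim that $U_{m-2}$ contains no block of layer $\ell$, and that $U_{m-1}=U^*$. For $m=2$ this holds by definition, and for $m=3$ it follows from (R3) and (R4). Let $m\geq4$. By (R1), for $1\le j\le m-1$, the set $U_j$ contains exactly the first $t_\ell-m+1+j$ clock blocks. By (R3), layer $\ell$ is absent from $U_{m-2}$. All of it fires in the next update, since $U_{m-3}\supseteq U_1$ contains every $a_{\ell,j}$. By (R4), no $z_i$ has fired. This proves the claim.

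By the claim and (R4), no $z_i$ fires in the $m$-th update either. Hence
\[
M_{\bigcirc^m}=[U^*,U^*].
\]
The links from anchors of type $\emptyset$ to $a_{1,1}\in U_1$ lie in $\N^+\setminus\N$. After an initial $\triangle$, their endpoints are complementary forever. So every replacing sequence starts with $\square$.

[Asynchronous updates.] Let $s$ start with $\square$. By (R1), the clock blocks in $U$ at time $t$ are the $C_r$ with $r\le t$. By (R3), layer $i$ is absent from $U$ at time $t_i-1$ and contained in $U$ at time $t_i+1$. Since $t_{i-1}+1\le t_i-1$, the last part of (R3) applies at time $t_i-1$, and gives:
\begin{equation}\label{eq:copy}
Q_{i,j}\subseteq U\text{ at time }t_i\quad\text{iff}\quad a_{i,j}\in R\text{ just before the }t_i\text{-th }\triangle .
\end{equation}
Together with (R2), this determines the evolution of all blocks other than the $y_E$ and $z_i$ from $s$ and $v$ alone.

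[(E2).] If $s$ starts with $\square$ and contains a $\triangle$, let $J(s)$ be the set of $j$ such that $Q_{\ell,j}\subseteq R$ just before the last $\triangle$. Otherwise let $J(s)=\emptyset$. As just noted, $J(s)$ does not depend on the clauses. If $s$ replaces $\bigcirc^m$, then every $y_E$ fires and no $z_i$ does. Since $R$ only grows, (R4) shows that $J(s)$ is a solution.

[(E3).] Given a solution $J$, let
\[
s=\square\,\triangle^m\square\;w_1\cdots w_\ell\;\triangle\square,
\qquad
w_i=\begin{cases}\triangle\triangle\square\triangle\square&\text{if }i\in J,\\ \triangle\square\triangle\triangle\square&\text{if }i\notin J.\end{cases}
\]
The word $w_i$ starts at time $t_{i-1}$ and ends at time $t_i$, with $R=U$ at both points. We show by induction on $i$ that, after $w_i$ and for all $j\le i$, we have $Q_{i,j}\subseteq R$ iff $j\in J$.

By (R2), each $P_r$ fires at the first $\triangle$ of $w_r$. No block of layer $i-1$ was in $R$ during a $\triangle$ preceding $w_i$. Hence no $a_{i,j}$ with $j\le i$ has fired when $w_i$ starts. By (R2) and the induction hypothesis, which is vacuous for $i=1$, the first $\triangle$ of $w_i$ fires exactly those $a_{i,j}$ with $j<i$ and $j\in J$. A second $\triangle$ precedes the first $\square$ of $w_i$ iff $i\in J$. It fires $a_{i,i}$ and, as $R$ is unchanged, no other $a_{i,j}$. So, just before the last $\triangle$ of $w_i$, we have $a_{i,j}\in R$ iff $j\in J$. Now \eqref{eq:copy} and the last $\square$ of $w_i$ complete the induction.

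After $w_\ell$, the set $R=U$ contains all clock blocks, all $P_i$, all layers below $\ell$, and exactly those $Q_{\ell,j}$ with $j\in J$. Since $J$ is a solution, the rules show that the last $\triangle$ fires all remaining agents of $U^*$, and that no $z_i$ fires along $s$. The last $\square$ then yields $[U^*,U^*]$.
\end{proof}

Proposition~\ref{prop:tame} and the two encodings together give our main result.

\begin{theorem}\label{thm:main}
Fix a setting $(m,k,\omega,\tau)$, and let $\Sigma_n$ be as in Definition~\ref{def:tame}. On a model $M$ of the setting with $n$ agents, $\bigcirc^m$ is replaceable iff $M\models\bigvee_{s\in\Sigma_n}\psi_s^m$. Moreover:
\begin{enumerate}
\item If $m=1$, or $k=1$, or $\omega=0$, or $\tau=1$, or both $m=\infty$ and $\omega k\le1$, then $|\Sigma_n|=O(n^3)$, and replaceability is decidable in polynomial time.
\item In every other setting, replaceability is NP-complete, and there is a $\gamma>0$ such that, for infinitely many $n$, every complete list for $n$ has at least $2^{\gamma n^{1/6}}$ members.
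\end{enumerate}
\end{theorem}

\begin{proof}
The list $\Sigma_n$ is complete by Proposition~\ref{prop:tame} in tame settings, and by Observation~\ref{obs:basic} in wild ones. This gives the equivalence.

[First point.] The list has $O(n^3)$ members, each of length $O(n)$, and each update is computable in polynomial time. So we can try them all.

[Second point.] A member of $\Sigma_n^{\mathrm{all}}$ has length at most $2nk+1$, so the problem is in NP. A wild setting has an encoding, by Lemma~\ref{lem:high} if $\omega k>1$ and by Lemma~\ref{lem:low} otherwise. By (E2) and (E3), $\Phi$ has a solution iff $\bigcirc^m$ is replaceable on $M(\Phi)$. Hence the problem is NP-hard.

For the lower bound, fix $v$. For each of the $2^v$ sets $J$ containing exactly one literal of each variable, let $\Phi_J$ consist of the clauses $\{j\}$ with $j\in J$. Its only solution is $J$. By (E1), all models $M(\Phi_J)$ have the same number $n$ of agents, with $v\le n=O(v^6)$. By (E3), a complete list for $n$ contains a sequence $s_J$ replacing $\bigcirc^m$ on $M(\Phi_J)$. By (E2), $J(s_J)=J$. So these $2^v$ sequences are distinct.
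\end{proof}

Informally, when one synchronous update is to be replaced, the first asynchronous operator already fixes either the final features or the final links, and little choice remains. With two synchronous updates, success can depend on the exact moments at which links are formed during a long diffusion process.

The difficulty in wild settings is not specific to disjunctions over sequences.

\begin{proposition}\label{prop:formulas}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix a setting. The models with $n$ agents on which $\bigcirc^m$ is replaceable are definable by $\mathcal L$-formulas of length polynomial in $n$ iff the setting is tame.
\end{proposition}

\begin{proof}
{[$\Leftarrow$]} The formula in Theorem~\ref{thm:main} has polynomial length.

[$\Rightarrow$] An $\mathcal L$-formula can be evaluated on a model in polynomial time, by recursion, with one update per occurrence of an operator. Using the defining formulas as advice puts replaceability in P/poly. By Theorem~\ref{thm:main} and the assumption, the setting is not wild.
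\end{proof}

Finally, \cite[Proposition~2]{bc} shows that $\bigcirc^m$ is replaceable on $M$ if $\bigcirc$ is replaceable on each $M_{\bigcirc^i}$ with $0\le i<m$. This condition is not necessary.

\begin{proposition}
If $\omega k>1$ and $\tau<1$, there is a model on which $\bigcirc$ is not replaceable, although $\bigcirc^m$ is replaceable for every $m\geq2$.
\end{proposition}

\begin{proof}
Take $M(\Phi)$ from Lemma~\ref{lem:high} for a satisfiable $\Phi$. Then (E3) gives the second claim. For the first, it suffices to check the list in row~1 of Definition~\ref{def:tame} against $M_\bigcirc=\langle\N^+,\V^*\rangle$. The sequences $\triangle$ and $\triangle\square$ do not form the links from anchors of type $\emptyset$ to $P_1$. Under $\square\triangle^j$, no block $Y_E$ adopts $g$.
\end{proof}

\section{Conclusion}

For monotonic updates, we have classified replaceability for every fixed number of synchronous updates, number of features and pair of thresholds, including the stable outcome. A characterisation by polynomially many sequences, as in \cite{bc}, exists exactly in the tame settings. In all other settings, replaceability is NP-complete (Theorem~\ref{thm:main}), and no $\mathcal L$-formulas of polynomial length define it unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Proposition~\ref{prop:formulas}).

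Two questions remain. The first is the exact size of the smallest complete lists in wild settings: we have an upper bound of $2^{nk+2}$, and a lower bound of $2^{\gamma n^{1/6}}$ for infinitely many $n$. The second is whether a similar classification holds for the non-monotonic updates of \cite{interplay,bcv}, to which our arguments do not apply.

\begin{thebibliography}{10}

\bibitem{bc} E.~Baccini and Z.~Christoff (2023): \emph{Comparing Social Network Dynamic Operators}. In: Proceedings of TARK 2023, EPTCS 379. doi:10.4204/EPTCS.379.8, arXiv:2307.05055.

\bibitem{bcv} E.~Baccini, Z.~Christoff and R.~Verbrugge (2024): \emph{Dynamic Logics of Diffusion and Link Changes on Social Networks}. Studia Logica.

\bibitem{baltag} A.~Baltag, Z.~Christoff, R.~K.~Rendsvig and S.~Smets (2019): \emph{Dynamic Epistemic Logics of Diffusion and Prediction in Social Networks}. Studia Logica 107.

\bibitem{pspace} D.~Chistikov, G.~Lisowski, M.~Paterson and P.~Turrini (2020): \emph{Convergence of Opinion Diffusion is PSPACE-complete}. In: Proceedings of AAAI 2020. arXiv:1912.09864.

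\bibitem{concha} P.~Concha-Vega (2026): \emph{Local Homophily on Bicolored Graphs is P-complete}. arXiv:2605.05047.

\bibitem{cook} S.~A.~Cook (1971): \emph{The Complexity of Theorem-Proving Procedures}. In: Proceedings of STOC 1971, pp.~151--158.

\bibitem{society} P.~Faliszewski, R.~Gonen, M.~Kouteck\'y and N.~Talmon (2020): \emph{Opinion Diffusion and Campaigning on Society Graphs}. arXiv:2010.00651.

\bibitem{granovetter} M.~Granovetter (1978): \emph{Threshold Models of Collective Behavior}. American Journal of Sociology 83(6), pp.~1420--1443.

\bibitem{friends} S.~Smets and F.~R.~Vel\'azquez-Quesada (2017): \emph{How to Make Friends: A Logical Approach to Social Group Creation}. In: Proceedings of LORI 2017, Springer.

\bibitem{interplay} S.~Smets and F.~R.~Vel\'azquez-Quesada (2020): \emph{A Logical Analysis of the Interplay Between Social Influence and Friendship Selection}. In: Dynamic Logic: New Trends and Applications (DaL\'i 2019), Springer, pp.~71--87.

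\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:tame}}

\begin{proof}
Let $s$ replace $\bigcirc^m$ on $M$. For each row we may assume that no earlier row applies. We use Observation~\ref{obs:basic} to shorten runs of $\triangle$.

[Row 1: $m=1$.] We recall the argument of \cite{bc}. If $s$ starts with $\triangle$, the valuation is then already that of $M_\bigcirc$. No later $\triangle$ can change it, so $M_s$ is $M_\triangle$ or $M_{\triangle\square}$. If $s$ starts with $\square$, the network is then already that of $M_\bigcirc$. No later $\square$ can change it, so $M_s=M_{\square\triangle^j}$ for some $j<n$.

[Row 2: $\omega=0$.] All agents are similar, so $M_\bigcirc=M_{\triangle\square}$ has the complete network. There, one diffusion update gives each feature held by at least $\tau n$ agents to everybody, and does not spread any other feature. Thus $M_{\bigcirc^2}=M_{\triangle\square\triangle}$ is stable, and $\triangle\square\triangle$ replaces $\bigcirc^m$ for every $m\geq2$.

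[Row 3: $\tau=1$.] After a $\square$ or a $\bigcirc$, every agent influences itself, and so can never again adopt a feature. Hence $M_{\bigcirc^m}=M_{\bigcirc\square}$ is stable and has the valuation of $M_\triangle$. By stability, $s\square$ also replaces $\bigcirc^m$. Nothing changes after its first $\square$, so $M_{\bigcirc^m}=M_{\triangle^i\square}$ for some $i\geq0$. Then $M_{\triangle^i}$ and $M_\triangle$ have the same valuation and the same network. So $\triangle\square$ replaces $\bigcirc^m$.

[Row 4: $k=1$.] Since $\omega>0$, two agents are similar iff both have the feature or both lack it. After the first $\square$, all agents lacking it are linked to one another. Later occurrences of $\square$ therefore only add links between agents that have it. These links affect no adoption, and the last $\square$ of $s$ would add them anyway. So we can delete every $\square$ other than the first and the last, which leaves a sequence of one of the listed forms.

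[Row 5: $m=\infty$ and $0<\omega k\le1$.] Two agents are similar iff they are not complementary. Let $M^*=M_{\bigcirc^\infty}$. Since $M^*$ is stable, $s\square$ also reaches it. So $M^*$ is reached from $M'=M_{\triangle^i\square}$, for some $i<n$, by a possibly empty sequence of $\triangle$ and $\square$.

Write $M_1\le M_2$ if every atom true in $M_1$ is true in $M_2$. We claim that $\triangle$ and $\square$ preserve this order on the models above $M'$. In such a model, if $a$ misses $b$, then $a$ and $b$ are complementary in $M'$, so every feature is held by at least one of them. They are therefore similar iff they share a feature, and this condition is preserved upwards. This proves the claim for $\square$. Also, if $a$ lacks $h$, then every agent that $a$ misses has $h$. The set $N(a)$ contains $a$, and the margin is
\[
|\{b:h\in\V(b)\}|-\tau n-(1-\tau)\,|\A\setminus N(a)|.
\]
This does not decrease when features and links are added, which proves the claim for $\triangle$.

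Consequently, every model reached from $M'$ by $\triangle$ and $\square$ lies below every stable model above $M'$. So at most one stable model is reached from $M'$ in this way. The sequence $(\square\triangle)^{nk+1}$ reaches one: some $\triangle$ in it changes nothing, and that $\triangle$ directly follows a $\square$. Since $\square$ is idempotent, $M^*=M_{\triangle^i(\square\triangle)^{nk+1}}$.
\end{proof}

\end{document}
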